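\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Resolution Limit for Elliptical Distributions\\ and Consequences for Shape Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliptical models are attractive in high dimensions because their nonparametric part, the shape function, depends on a single variable. We determine how well this function can be estimated from $n$ observations in dimension $d$ when the scatter matrix is unknown. For log-concave shapes, the minimax rate in squared Hellinger distance is $n^{-4/5}+\min(1,d^2/n)$ up to a factor $(\log d)^{5/2}$, and consistent estimation is possible if and only if $n\ge d^{2-o(1)}$. The shape is thus nearly as hard to estimate as the whole density, for which we obtain the same rate with no logarithmic gap. For shapes of smoothness $\beta$ on the Gaussian scale, the rate changes from $(d/(n\log n))^\beta$ to the univariate one around $n=d^{(2\beta+1)/(2\beta-1)}$. The common cause is that an unknown scatter matrix blurs the log-magnitudes of the observations, which makes shape estimation a deconvolution problem.
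\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way of making density estimation feasible in $\mathbb{R}^d$ is to suppose that the density is elliptical,
\begin{equation}\label{model}
p(x)=|\det A|\,\psi(\|Ax\|),
\end{equation}
with $A$ an invertible matrix and $\psi$ a shape function, also called a generator. The only infinite-dimensional unknown is then univariate. When $d$ is fixed, this leads to rates of convergence whose exponents do not involve $d$ \citep{stute,liebscher,battey}.

\citet{acp} wanted to fit mixtures of such densities in high dimensions, under constraints such as log-concavity, and reported that estimating $\psi$ was the obstacle. They traced it to the concentration of the magnitude $\|AX\|$. Its relative fluctuations are of order $1/d$ for the compactly supported shapes they studied, and of order $1/\sqrt d$ in their main non-compact example. They left open how many observations are needed. \citet{xs} then showed that concentration by itself does no harm: if $A$ is known, a log-concave shape can be estimated at the rate $n^{-4/5}$ in squared Hellinger distance, whatever $d$ is. For unknown $A$, their worst-case bound is $d^{3/2}/\sqrt n$ up to logarithms. We know of no lower bound showing that estimating the shape must become harder with the dimension. One could well expect that it does not, since moments of the magnitude can be estimated at the rate $n^{-1/2}$ without estimating $A$ \citep{kbf}.

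To set up the problem, let $d\ge2$ and let $X_1,\dots,X_n$ be IID from \eqref{model}. Write
\[
Y_i=AX_i=e^{T_i}\theta_i ,
\]
where $\theta_i$ is uniform on the unit sphere $\mathbb{S}^{d-1}$ and independent of the log-magnitude $T_i$, whose density is
\[
f(t)=|\mathbb{S}^{d-1}|\,e^{dt}\psi(e^t).
\]
We identify $\psi$ with $f$. A scalar can be moved between $A$ and $\psi$, so $f$ is determined only up to translation, and we measure errors by
\[
H_*(f,g)=\inf_a H(f,g(\cdot-a)),\qquad \delta_*(f,g)=\inf_a\|f-g(\cdot-a)\|_2,
\]
where $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Note that $H(f,g)$ is also the Hellinger distance between the corresponding radial densities on $\mathbb{R}^d$. The \emph{minimax risk} over a class of shapes is the infimum of the numbers $\eps$ such that some estimator has loss at most $\eps$ with probability at least $3/4$, for every shape in the class and every $A$.

We show that the difficulty met by \citeauthor{acp} is real, and that it comes from concentration combined with ignorance of $A$. For the class $\cL$ of log-concave shapes and the loss $H_*^2$, the minimax risk satisfies
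\[
c\Big(n^{-4/5}+\frac{\min(1,d^2/n)}{(\log d)^{5/2}}\Big)\le R_{n,d}(\cL)\le C\Big(n^{-4/5}+\min(1,d^2/n)\Big),
\]
and it tends to zero as $d\to\infty$ exactly when $\liminf \log n/\log d\ge2$. The lower bound rests on a simple observation. When $A$ is unknown, stretching one observation cannot be told apart from shrinking all the others along its direction. The others reveal the amount of shrinkage only to a limited accuracy, typically $n^{-1/2}$, and finer features of $f$ are lost.

Section~\ref{sec:general} makes this precise and gives a matching deconvolution estimator. Section~\ref{sec:lc} treats log-concave shapes and Section~\ref{sec:smooth} treats smooth ones. Section~\ref{sec:discussion} compares the results with earlier work and returns to mixture modeling.

Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$ or $d$, and $a\asymp b$ means $cb\le a\le Cb$. We write $\varphi_f(\omega)=\int e^{i\omega t}f(t)\dd t$, and $\phi$ and $\bar\Phi$ for the standard normal density and survival function.

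\section{The case of a general shape}\label{sec:general}

\subsection{Shapes that cannot be distinguished}

Let $G$ be a $d\times d$ matrix with IID standard normal entries. Denote by $P_f$ the law of the sample when $A$ is drawn as $G$, that is, the law of $(G^{-1}Y_1,\dots,G^{-1}Y_n)$. If $\TV(P_{f_0},P_{f_1})\le1/4$, then by the usual reduction to testing, the minimax risk over any class containing $f_0$ and $f_1$ is at least a quarter of their squared distance.

\begin{thm}\label{thm:tv}
Let $f_0,f_1$ be positive densities that extend to entire functions and satisfy
\begin{equation}\label{regular}
\int \frac{(f_i^{(k)})^2}{f_i}\le J\,k!\,\Lambda^{2k-2},\qquad k\ge1,\quad i=0,1.
\end{equation}
Suppose that $f_1-f_0=h^{(m)}$ for a Schwartz function $h$ and some $m\ge1$. If $K\ge(n+d)(1+J/d^2)$ and $m\le K\min(1,d/\Lambda^2)$, then, for an absolute constant $C_1$,
\[
\TV(P_{f_0},P_{f_1})\le n\,\|h\|_1\sqrt{m!}\,(C_1K)^{m/2}.
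\]
\end{thm}

\begin{proof}
We change the law of the $T_i$ from $f_0$ to $f_1$ one index at a time. Consider step $j$, at which each $T_i$ with $i\ne j$ has density $f_0$ or $f_1$. Fix an event determined by the sample, and let $F(t)$ be its probability given $\theta_j=\theta$ and $T_j=t$. It suffices to show that, for every $\theta$,
\begin{equation}\label{Fm}
\|F^{(m)}\|_\infty\le\sqrt{m!}\,(C_1K)^{m/2}.
\end{equation}
Indeed, $|\int F\,(f_1-f_0)|=|\int F^{(m)}h|$, and we can then average over $\theta$ and sum over $j$.

\medskip\noindent\emph{Moving the stretch to the other observations.}
Let $D_t=I+(e^t-1)\theta\theta^\top$, so that $D_sD_t=D_{s+t}$. Given $T_j=t$,
\[
X_j=(D_{-t}G)^{-1}\theta,\qquad X_i=(D_{-t}G)^{-1}D_{-t}Y_i\quad(i\ne j).
\]
Hence the sample is a function, not depending on $t$, of $D_{-t}W$, where $W$ is the matrix formed by the columns of $G$ and the $Y_i$, $i\ne j$. These $n+d-1$ columns are independent. If one of them has density $q$, its image under $D_{-t}$ has density $q_t(x)=e^tq(D_tx)$. Let $\Pi_t$ be the product of these densities. For every real $t_0$ there is then a set $E$ such that
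\begin{equation}\label{FPi}
F(t_0+z)=\int_E\Pi_z\qquad\text{for all real } z.
\end{equation}

\medskip\noindent\emph{Complex stretches.}
Put $r=\sqrt{m/K}/100$, so that $r\le1/100$ and $r^2\Lambda^2\le d/10^4$. We extend each $q_z(x)$ holomorphically to the disc $|z|<r$ and bound its $L^1$ norm. For a column of $G$, direct integration gives $\|q_z\|_1=\cos(2\operatorname{Im}z)^{-1/2}\le e^{Cr^2}$.

Now take a column $Y=e^T\theta'$, with $T$ of density $f\in\{f_0,f_1\}$, and let $b=\langle\theta,\theta'\rangle^2$. Then
\[
\frac{q_z(Y)}{q(Y)}=e^{z-dv}\,\frac{f(T+v)}{f(T)},\qquad v=\tfrac12\log\big(1+(e^{2z}-1)b\big),\qquad |v|\le2rb .
\]
The variables $b$ and $T$ are independent. By Taylor's formula, \eqref{regular} and the Cauchy--Schwarz inequality,
\[
\E\Big[\Big|\frac{f(T+v)}{f(T)}-1\Big|^2\,\Big|\,b\Big]^{1/2}\le\sum_{k\ge1}\frac{|v|^k\sqrt J\Lambda^{k-1}}{\sqrt{k!}}\le\sqrt{2J}\,|v|\,e^{|v|^2\Lambda^2}.
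\]
Since $b\le1$, we have $d|v|+|v|^2\Lambda^2\le db/40$. Using $|e^u-1|\le|u|e^{|u|}$, we get
\[
\E\big[|q_z(Y)/q(Y)-1|^2\mid b\big]^{1/2}\le Cr\,(1+db+\sqrt J\,b)\,e^{db/40}.
\]
If $Z$ is a standard normal vector with direction $\theta'$, then $db=\E[\langle\theta,Z\rangle^2\mid\theta']$, so $\E e^{db/4}\le\sqrt2$ by Jensen's inequality. Therefore
\[
\E|q_z(Y)/q(Y)-1|^2\le Cr^2(1+J/d^2).
\]
In particular $\|q_z\|_1$ is bounded on the disc. By Cauchy's formula and Fubini's theorem, $\int q_z$ is holomorphic there. It equals $1$ for real $z$, hence for all $z$, and so
\[
\|q_z\|_1^2\le\E|q_z(Y)/q(Y)|^2=1+\E|q_z(Y)/q(Y)-1|^2 .
\]

Multiplying over the columns gives $\|\Pi_z\|_1\le e^{CKr^2}\le e^{Cm}$. The right-hand side of \eqref{FPi} is thus holomorphic and bounded by $e^{Cm}$ on the disc. Cauchy's estimate yields $|F^{(m)}(t_0)|\le m!\,r^{-m}e^{Cm}$, and \eqref{Fm} follows from $m!\le m^m$.
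\end{proof}

\begin{exa}\label{exa:hermite}
All our applications use the perturbation $\eta_m=\phi^{(m)}/\sqrt{m!}$. Cram\'er's inequality for Hermite polynomials \citep[22.14.17]{as} gives $|\eta_m(x)|\le e^{-x^2/4}$. As $(m+k)!/m!\le k!\,(2m)^k$, it follows that
\begin{equation}\label{cramer}
|\eta_m^{(k)}(x)|\le\sqrt{k!}\,(2m)^{k/2}e^{-x^2/4},\qquad k\ge0 .
\end{equation}
Also $|\varphi_{\eta_m}(\xi)|^2=\xi^{2m}e^{-\xi^2}/m!$. The substitution $u=\xi^2$ produces Gamma integrals and shows that, for fixed $\beta\ge0$,
\begin{equation}\label{fourier}
\int_{|\xi|\ge\sqrt m}|\varphi_{\eta_m}|^2\ge cm^{-1/2},\qquad\int(1+\xi^2)^\beta|\varphi_{\eta_m}|^2\le Cm^{\beta-1/2}.
\end{equation}
If $f_1(t)-f_0(t)=(\alpha/w)\,\eta_m(t/w)$ with $0<\alpha\le1$, then $\|h\|_1\le w^m/\sqrt{m!}$, and the conclusion of Theorem~\ref{thm:tv} reads
\begin{equation}\label{tv}
\TV(P_{f_0},P_{f_1})\le n\,(C_1Kw^2)^{m/2}.
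\end{equation}
To show that the two shapes are far apart we use Plancherel's identity, by which, for any set of frequencies $\Omega$,
\begin{equation}\label{sep}
\sqrt{2\pi}\,\delta_*(g_0,g_1)\ge\|\varphi_{g_1-g_0}\|_{L^2(\Omega)}-2\|\varphi_{g_0}\|_{L^2(\Omega)} .
\end{equation}
\end{exa}

We also need the classical univariate lower bound, in a form that allows for translations. It applies to our problem because the $T_i$ are sufficient when $A=I$.

\begin{prp}\label{prp:classical}
Fix $\beta\ge1$, $c_0>0$ and a nonzero smooth function $b$ with support in $(0,1)$ and integral zero. Let $g$ be a smooth density, nondecreasing on $(-\infty,0]$, with $g'\ge c_0$ on $[-2,-1]$, $g\ge c_0$ on $[0,1]$ and $\|g'\|_2\le1/c_0$. Let $k=\lceil32n^{1/(2\beta+1)}\rceil$ and
\[
g_\sigma(x)=g(x)+\eps k^{-\beta}\sum_{j=0}^{k-1}\sigma_j\,b(kx-j),\qquad\sigma\in\{0,1\}^k .
\]
For all $\eps\le c$, the minimax risk for estimating $g_\sigma$ from $n$ direct observations, in the loss $\delta_*^2$, is at least $c\eps^2n^{-2\beta/(2\beta+1)}$.
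\end{prp}

\begin{proof}
For $a\ge0$, the norm $\|g_\sigma-g_{\sigma'}(\cdot-a)\|_2$ is at least $\|g_\sigma-g_{\sigma'}\|_2-Ca$, because $\|g'_{\sigma'}\|_2\le C$. It is also at least $c\min(a,1)$, as is seen by restricting to $[-3/2,-1]$. The case $a<0$ follows by exchanging $\sigma$ and $\sigma'$. Hence $\delta_*(g_\sigma,g_{\sigma'})\ge c\|g_\sigma-g_{\sigma'}\|_2$. The Varshamov--Gilbert bound now provides $2^{k/8}$ of these densities at mutual distances $\delta_*\ge c\eps k^{-\beta}$. The Kullback--Leibler divergences between the samples are at most $Cn\eps^2k^{-2\beta}\le C\eps^2k$, and Fano's inequality concludes the proof \citep[Chapter~2]{tsybakov}.
\end{proof}

\subsection{Estimation by deconvolution}

When $J\le d^2$ and $n\ge d$, Example~\ref{exa:hermite} with $w\asymp n^{-1/2}$ and $m\asymp\log n$ hides an oscillation whose frequency is a large multiple of $\sqrt{n\log n}$. We now construct an estimator for the lower frequencies.

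Let $N=\lfloor n/2\rfloor$ and $\hat\Sigma=N^{-1}\sum_{i\le N}X_iX_i^\top$. For a positive definite $S$, put $\Delta(S)=dS^{-1}/\tr(S^{-1})-I$. Let $S_0=N^{-1}\sum_{i\le N}Z_iZ_i^\top$, where the $Z_i$ are IID standard normal vectors, and let $\tau$ be a median of $\|\Delta(S_0)\|_F/(\sqrt2\,d)$. This number depends only on $n$ and $d$. Define
\[
\hat\varphi(\omega)=\frac{e^{\omega^2\tau^2/2}}{N}\sum_{j=N+1}^{2N}\exp\Big(\frac{i\omega}2\log\big(X_j^\top\hat\Sigma^{-1}X_j\big)\Big).
\]

\begin{prp}\label{prp:deconv}
Suppose that $\Var(e^{2T})\le L(\E e^{2T})^2/d$ and $n\ge Cd$. With probability at least $0.9$ over $X_1,\dots,X_N$, there is a real number $a$ such that, for all $\omega$,
\[
\E\big[|\hat\varphi(\omega)-e^{i\omega a}\varphi_f(\omega)|^2\mid X_1,\dots,X_N\big]\le\frac Cn\,e^{C\omega^2/n}\Big(1+\frac{\omega^2}d|\varphi_f(\omega)|^2\Big).
\]
The constants depend only on $L$.
\end{prp}

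\begin{proof}
After a translation of $T$, we may assume $\E e^{2T}=d$. With $S=N^{-1}\sum_{i\le N}Y_iY_i^\top$,
\begin{equation}\label{conv}
\tfrac12\log\big(X_j^\top\hat\Sigma^{-1}X_j\big)=T_j+\tfrac12\log\big(\theta_j^\top S^{-1}\theta_j\big).
\end{equation}
Given $S$, the two terms are independent for $j>N$. We show that the second is nearly normal with variance $\tau^2$.

\medskip\noindent\emph{The variance.}
On the set $\{S:\|S-I\|_\op\le1/2\}$, the map $\Delta$ is $C$-Lipschitz in Frobenius norm and satisfies $\|\Delta(S)\|_\op\le C\|S-I\|_\op$. With probability at least $0.99$ we have $\|S_0-I\|_\op\le C\sqrt{d/n}\le1/4$ \citep[Theorem~4.6.1]{vershynin}. In particular $\tau\le C/\sqrt n$. On that event, $\|\Delta(S_0)\|_F$ is a $C/\sqrt n$-Lipschitz function of $(Z_1,\dots,Z_N)$. Extending it to a Lipschitz function on the whole space and applying Gaussian concentration, we find that it is within $C/\sqrt n$ of its median with probability at least $0.97$.

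Couple the two samples by giving $Z_i$ the direction $\theta_i$ and an independent length. Then $S-S_0$ is an average of independent centered matrices, and
\[
\E\|S-S_0\|_F^2=N^{-1}\E\big(e^{2T_1}-\|Z_1\|^2\big)^2\le Cd/n .
\]
So with probability at least $0.9$, the matrix $\Delta=\Delta(S)$ satisfies
\begin{equation}\label{Delta}
\|\Delta\|_\op\le C\sqrt{d/n}\le\tfrac12,\qquad\big|\|\Delta\|_F-\sqrt2\,d\tau\big|\le C\sqrt{d/n}.
\end{equation}

\medskip\noindent\emph{The normal approximation.}
Condition on such an $S$. Let $a$ be the mean of the last term in \eqref{conv}, and let $U$ be that term minus $a$. Up to a constant, $U$ equals $\frac12\log(1+Q)$ with $Q=\theta^\top\Delta\theta$. Let $Z$ be standard normal with direction $\theta$, and put
\[
U'=Z^\top\Delta Z/(2d)=Q\,\|Z\|^2/(2d).
\]
Since $\tr\Delta=0$, both $Q$ and $U'$ are centered, and their $L^4$ norms are at most $C\|\Delta\|_F/d\le C/\sqrt n$. From $|\log(1+Q)-Q|\le Q^2$ and $\Var(\|Z\|^2/d)=2/d$ we get $\|U-U'\|_{L^2}\le C/\sqrt{nd}$. The derivative of $x\mapsto e^{ix}-ix$ is at most $|x|$ in modulus, so
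\[
|\E e^{i\omega U}-\E e^{i\omega U'}|\le\omega^2\|U-U'\|_{L^2}\big(\|U\|_{L^2}+\|U'\|_{L^2}\big)\le\frac{C\omega^2}{n\sqrt d}.
\]
In an eigenbasis of $\Delta$, the variable $U'$ is a sum of $d$ independent centered terms. By \eqref{Delta}, their third absolute moments sum to at most $Cd^{-1/2}n^{-3/2}$, and $\Var U'=\|\Delta\|_F^2/(2d^2)$ is within $C/(n\sqrt d)$ of $\tau^2$. Lindeberg's replacement argument therefore gives
\[
\big|\E e^{i\omega U}-e^{-\omega^2\tau^2/2}\big|\le\frac C{\sqrt d}\Big(\frac{\omega^2}n+\frac{|\omega|^3}{n^{3/2}}\Big)\le\frac{C|\omega|}{\sqrt{nd}}\,e^{\omega^2/n}.
\]
Finally, $\hat\varphi(\omega)$ has conditional mean $e^{i\omega a}\varphi_f(\omega)\,e^{\omega^2\tau^2/2}\,\E e^{i\omega U}$ and conditional variance at most $e^{\omega^2\tau^2}/N$. The result follows.
\end{proof}

\section{The case of a log-concave shape}\label{sec:lc}

Let $\cL$ be the set of $f$ for which $\psi$ is nonincreasing and log-concave, which amounts to the density \eqref{model} being log-concave. Let $R_{n,d}(\cL)$ be the minimax risk for the loss $H_*^2$.

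Every $f\in\cL$ is log-concave. Since $f(t)e^{-dt}$ is nonincreasing, $1\ge\int_{-\infty}^tf\ge f(t)/d$, so $f\le d$. Moreover, $s\mapsto\Gamma(s)^{-1}\int_0^\infty u^{s-1}\psi(u)\dd u$ is log-concave whenever $\psi$ is \citep{borell}. Hence $\log\E e^{sT}$ has second derivative at most $(\log\Gamma)''(d+s)\le2/d$ for $s\ge0$. These facts give
\begin{equation}\label{moments}
\frac1{12d^2}\le\Var T\le\frac2d,\qquad0\le\log\E e^{2T}-2\E T\le\frac4d,\qquad\E e^{4T}\le e^{8/d}(\E e^{2T})^2 .
\end{equation}

\subsection{Estimating the density}

We begin with the whole density. For $f\in\cL$ and $S$ positive definite, let $p_{f,S}(x)=(\det S)^{1/2}\psi(\sqrt{x^\top Sx})$. Let $\cB$ be the set of symmetric matrices with $\tr S=d$ and $\|S-I\|_F\le c_1$, where $c_1\le1/8$ is a small absolute constant. Since $\psi$ may jump, the family $\{p_{f,S}:S\in\cB\}$ need not be a regular parametric model. Its metric dimension is nonetheless $O(d^2)$.

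\begin{prp}\label{prp:metric}
For every $f\in\cL$ and $S,S'\in\cB$, we have $H(p_{f,S},p_{f,S'})\ge c\|S-S'\|_F$. Furthermore, any subset of $\{p_{f,S}:S\in\cB\}$ of Hellinger diameter at most $\rho$ can be split into $C^{d^2}$ sets of diameter at most $\rho/8$.
\end{prp}

\begin{proof}
The function $\gamma(t)=\sqrt{f(t)}\,e^{-dt/2}$ is nonincreasing. For $w\ge0$ define
\[
\Psi(w)=\int\big(\gamma(t)-\gamma(t+w)\big)^2e^{dt}\dd t .
\]
Then $\Psi$ is nondecreasing and, for every integer $k\ge1$,
\begin{equation}\label{Psi}
ke^{-dkw}\Psi(w)\le\Psi(kw)\le k^2\Psi(w),\qquad\sqrt{\Psi(w)}\ge1-e^{-dw/2}.
\end{equation}
For the first two inequalities, write $\gamma(t)-\gamma(t+kw)$ as a sum of $k$ nonnegative increments, whose squared norms in $L^2(e^{dt}\dd t)$ are $e^{-djw}\Psi(w)$, $0\le j<k$. The last is the triangle inequality in that space.

Let $u=\|S-S'\|_F>0$. We claim that
\begin{equation}\label{equiv}
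H^2(p_{f,S},p_{f,S'})\asymp\Psi(u/d).
\end{equation}
Put $q_S(x)=\psi(\sqrt{x^\top Sx})$ and $w_S=\frac12\log(\theta^\top S\theta)$, with $\theta$ uniform on the sphere. In polar coordinates,
\begin{equation}\label{polar}
\|\sqrt{q_S}-\sqrt{q_{S'}}\|_2^2=\E\big[e^{-d\min(w_S,w_{S'})}\,\Psi(|w_S-w_{S'}|)\big].
\end{equation}
If $B$ is symmetric and traceless with $\|B\|_F=1$, then $\zeta=d\,\theta^\top B\theta$ has $\E\zeta^2=2d/(d+2)\ge1$. It also has $\E e^{|\zeta|/4}\le C$, being the conditional mean of the Gaussian form $Z^\top BZ$ given the direction of $Z$. Taking $B$ proportional to $S-I$ shows that $\E e^{2d|w_S|}\le C$, and likewise for $S'$. Taking $B=(S-S')/u$, we have
\[
|\zeta|u/(3d)\le|w_S-w_{S'}|\le|\zeta|u/d .
\]
By \eqref{Psi}, $\Psi(|\zeta|u/d)\le(1+|\zeta|)^2\Psi(u/d)$, so \eqref{polar} is at most $C\Psi(u/d)$ by the Cauchy--Schwarz inequality. By the Paley--Zygmund and Markov inequalities, the event $\{|\zeta|\ge1/2,\ d|w_S|\le C\}$ has probability at least $c$, so \eqref{polar} is at least $c\Psi(u/(6d))\ge c\Psi(u/d)$. These constants do not depend on $c_1$.

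To restore the normalization, note that $|\log\det S-\log\det S'|\le2c_1u$. Indeed, $S-S'$ is traceless, and the gradient of $\log\det$ on $\cB$ is within $2c_1$ of $I$ in Frobenius norm. Thus $\det S\asymp1$, and $H(p_{f,S},p_{f,S'})$ differs from $(\det S)^{1/4}\|\sqrt{q_S}-\sqrt{q_{S'}}\|_2$ by at most $Cc_1u$. As $\sqrt{\Psi(u/d)}\ge u/4$ by \eqref{Psi}, a small enough $c_1$ gives both \eqref{equiv} and the first assertion.

Now let a subset have Hellinger diameter at most $\rho$ and Frobenius diameter $u$. By \eqref{Psi} and \eqref{equiv}, $\Psi(u/d)\le C\rho^2$. Split it into $(Ck)^{d^2}$ sets of Frobenius diameter at most $u/k$. Each has squared Hellinger diameter at most $C\Psi(u/(kd))\le C\rho^2/k$, and we take for $k$ a large constant.
\end{proof}

\begin{thm}\label{thm:density}
Consider estimating $p(x)=|\det A|\psi(\|A(x-\mu)\|)$ in the loss $H^2$, with $f\in\cL$, $A$ and $\mu$ all unknown. The minimax risk is of order $n^{-4/5}+\min(1,d^2/n)$. The upper bound also holds for the expected loss.
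\end{thm}

\begin{proof}
\emph{Upper bound.} We may assume $n\ge Cd^2$. Center and whiten the second half of the sample by the mean and covariance of the first half. By \eqref{moments}, an isotropic vector with shape in $\cL$ has $\E\|Y\|^4\le Cd^2$. By Chebyshev's inequality, outside an event of probability $Cd^2/n$, the transformed observations have a mean of norm at most $1$ and an inverse covariance within $c_1/4$ of $I$ in Frobenius norm. Their density then belongs to
\[
\mathcal P=\big\{p_{f,S}(\cdot-\mu):\ f\in\cL,\ \E e^{2T}\in[d/2,2d],\ S\in\cB,\ \|\mu\|\le1\big\}.
\]

We use the following theorem of \citet{lecam} and \citet{birge}. Suppose that, for every $\rho\ge\eps$, each subset of $\mathcal P$ of diameter at most $\rho$ can be split into $e^D$ sets of diameter at most $\rho/2$, where $D\ge1$. Then some estimator has $\E H^2\le C(\eps^2+D/n)$ over $\mathcal P$.

For some absolute $c$, the log-concave densities on $\mathbb{R}$ with mean in $[-1,1]$ and variance in $[1-c,1+c]$ have Hellinger $\eps$-entropy at most $C\eps^{-1/2}$ \citep[Theorem~4]{ks}. By \eqref{moments}, $Cd^2$ affine images of this class cover all the $f$ that appear in $\mathcal P$. These $f$ therefore have an $\eps/16$-net, chosen among them, of log-cardinality at most $C(\eps^{-1/2}+\log d)$.

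Next, for $p\in\mathcal P$,
\[
H^2(p,p(\cdot-v))\le\|p-p(\cdot-v)\|_1\le C\|v\| .
\]
To see this, pass to isotropic coordinates. There the $L^1$ distance is twice the probability that one coordinate lies in $[-\|v\|/2,\|v\|/2]$, and a log-concave density with unit variance is bounded by $1$. So a net of centers of log-cardinality $Cd\log(C/\eps)\le C(d^2+\eps^{-1/2})$ also achieves accuracy $\eps/16$.

Take a subset of $\mathcal P$ of diameter at most $\rho$, with $\rho\ge\eps$, and group its members by the net points assigned to $f$ and $\mu$. Since $H(p_{f,S},p_{f',S})=H(f,f')$, passing to the net points moves each member by at most $\eps/8$. Each moved group has diameter at most $2\rho$, and Proposition~\ref{prp:metric} splits it into $C^{d^2}$ sets of diameter at most $\rho/4$. The corresponding original sets have diameter at most $\rho/2$. Thus $D\le C(d^2+\eps^{-1/2})$. Taking $\eps=n^{-2/5}$ and undoing the whitening gives $\E H^2\le C(n^{-4/5}+d^2/n)$.

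\medskip\noindent\emph{Lower bound.} Take the Gaussian shape and $u=c\min(1,d/\sqrt n)$. The ball of radius $u$ around $I$ in $\cB$ has dimension at least $d^2/2$, so it contains $8^{d^2/2}$ matrices that are $u/8$ apart. The corresponding densities are $cu$ apart by Proposition~\ref{prp:metric}, and their Kullback--Leibler divergences are at most $Cu^2$. Fano's inequality gives the term $\min(1,d^2/n)$. The term $n^{-4/5}$ follows from the first two steps of the next proof.
\end{proof}

\subsection{Estimating the shape}

Our main result says that asking only for the shape saves almost nothing. The hard shapes resemble the indicator of an interval, with the edge rounded off over a layer of mass about $\lambda$.

\begin{thm}\label{thm:shape}
For all $n,d\ge2$,
\[
c\Big(n^{-4/5}+\frac{\min(1,d^2/n)}{(\log d)^{5/2}}\Big)\le R_{n,d}(\cL)\le C\Big(n^{-4/5}+\min(1,d^2/n)\Big).
\]
\end{thm}

\begin{proof}
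\emph{Upper bound.} Let $\hat p$ be any density estimator, and let a star denote symmetric decreasing rearrangement. Rearrangement is a contraction in $L^2$ \citep[Theorem~3.5]{ll} and commutes with the square root, so $H(\hat p^*,p^*)\le H(\hat p,p)$. Since $\psi$ is nonincreasing, $p^*$ is a dilate of $\psi(\|x\|)$. The density $\hat f$ of the log-magnitude under $\hat p^*$ thus satisfies $H_*(\hat f,f)\le H(\hat p,p)$. Now apply the upper bound of Theorem~\ref{thm:density}.

\medskip\noindent\emph{The term $n^{-4/5}$.} Suppose that $(T-a)/s$ has density $g(x)=e^{dsx+\chi(x)}$ with $\chi$ smooth. Then $\log\psi(u)$ equals $\chi((\log u-a)/s)$ up to a constant, so $f\in\cL$ provided that
\begin{equation}\label{criterion}
\chi'\le0\qquad\text{and}\qquad\chi''\le s\chi' .
\end{equation}
For the Gaussian shape, with $s=d^{-1/2}$ and $a=\frac12\log d$, we have $\chi'=-\sqrt d\,e^{2sx}$ and $\chi''-s\chi'=-e^{2sx}$. Here $g$ has its mode at $0$, $(\log g)''=-2e^{2sx}$, and its Fisher information is $2$. So $g$ is bounded and satisfies the conditions of Proposition~\ref{prp:classical}, uniformly in $d$. With $\beta=2$, the perturbations there have $C^2$ norm at most $C\eps$, and preserve \eqref{criterion} for a small constant $\eps$. For bounded densities $H_*\ge c\,\delta_*$, and we obtain $R_{n,d}(\cL)\ge cn^{-4/5}$.

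\medskip\noindent\emph{Two rounded edges.} From now on $d$ is larger than an absolute constant and $n\ge d$. Let $\lambda\in(0,1]$, and let $m$ be an integer with $m_0\le m\le\sqrt{\lambda n/d}$, where $m_0$ is a large constant. Put $s=\lambda/d$ and $\eps=c_2/m$, where $c_2$ is a small constant. Let $T/s$ have one of the densities
\[
g_0(x)=\lambda e^{\lambda x-\lambda^2/2}\,\bar\Phi(x),\qquad g_1(x)=g_0(x)+\lambda\eps\,\eta_m(4x).
\]
Write $g_1=g_0(1+\eps v)$. The function $1/\bar\Phi$ and its first two derivatives are bounded by $Ce^{x^2}$, so \eqref{cramer} gives $|v^{(k)}(x)|\le Cm^{k/2}e^{-2x^2}$ for $k=0,1,2$. In particular $g_0/2\le g_1\le2g_0$.

Let $M=\phi/\bar\Phi$, so that $\chi_0'=-M$. The standard bounds on Mills' ratio give $\phi\le M\le1+|x|$ and
\[
M'=M\,(M-x)\ge\frac{cM}{1+x_+}\ge ce^{-2x^2}.
\]
The first two derivatives of $\chi_1-\chi_0=\log(1+\eps v)$ are bounded by $Cc_2e^{-2x^2}$. For $c_2$ small, it follows that $-2M\le\chi_i'\le0$ and $\chi_i''\le-M'/2$ for $i=0,1$. Since $s\le1/d$, condition \eqref{criterion} holds on $x\le\sqrt d$. Conditioning on $\{x\le\sqrt d\}$ therefore produces two compactly supported shapes $\bar f_0,\bar f_1\in\cL$. The conditioning removes a mass of at most $e^{-d/4}$.

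\medskip\noindent\emph{They are far apart.} We have $g_0\le\lambda$ and
\begin{equation}\label{ode}
g_0'(x)=\lambda g_0(x)-\lambda\phi(x-\lambda),
\end{equation}
so $|\varphi_{g_0}(\xi)|\le\lambda e^{-\xi^2/2}$ for $|\xi|\ge1$. By \eqref{fourier} and \eqref{sep} with $\Omega=\{|\xi|\ge4\sqrt m\}$,
\[
\delta_*(g_0,g_1)\ge c\lambda m^{-5/4}-C\lambda e^{-8m}\ge c\lambda m^{-5/4}.
\]
Both densities are at most $2\lambda$, so $H_*^2\ge\delta_*^2/(8\lambda)$. Allowing for the conditioning,
\begin{equation}\label{far}
H_*(\bar f_0,\bar f_1)\ge c\sqrt\lambda\,m^{-5/4}-3e^{-d/8}.
\end{equation}

\medskip\noindent\emph{They are hard to distinguish.} We check \eqref{regular}. Let $\mathrm{He}_j$ be the $j$th Hermite polynomial and $Z$ a standard normal variable. Since $g_0=\lambda\phi(\cdot-\lambda)/M$ and $\E[Z^2\mathrm{He}_j(Z)^2]=(2j+1)j!$,
\[
\int\frac{(\lambda\phi^{(j)}(x-\lambda))^2}{g_0(x)}\dd x=\lambda\,\E\big[\mathrm{He}_j(Z)^2M(Z+\lambda)\big]\le3\lambda\,(j+1)! .
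\]
Iterating \eqref{ode} gives $g_0^{(k)}=\lambda^kg_0-\sum_{j<k}\lambda^{k-j}\phi^{(j)}(\cdot-\lambda)$, and hence $\int(g_0^{(k)})^2/g_0\le C\lambda\,k!$. By \eqref{cramer}, $\int((g_1-g_0)^{(k)})^2/g_0\le C\lambda\eps^2k!\,(32m)^k$. Altogether,
\[
\int(g_i^{(k)})^2/g_i\le C\lambda\,k!\,(32m)^{k-1},\qquad k\ge1,\quad i=0,1.
\]
So the unconditioned densities of $T$ satisfy \eqref{regular} with $J=Cd^2/\lambda$ and $\Lambda^2=32m/s^2$. Theorem~\ref{thm:tv} applies with $K=Cn/\lambda$, because $m^2\le\lambda n/d$. By \eqref{tv} with $w=s/4$, there is a constant $C_2\ge1$ such that
\begin{equation}\label{close}
\TV(P_{\bar f_0},P_{\bar f_1})\le n\,(C_2\lambda n/d^2)^{m/2}+2ne^{-d/4}.
\end{equation}

\medskip\noindent\emph{Choice of the parameters.} For $d^2\le n\le d^{10}$, take $\lambda=d^2/(e^2C_2n)$ and $m=\lceil11\log d\rceil$, which is admissible for large $d$. Then \eqref{close} is at most $1/4$, and \eqref{far} gives $R_{n,d}(\cL)\ge c\,(d^2/n)(\log d)^{-5/2}$. The case $n<d^2$ follows because the risk is nonincreasing in $n$. If $n>d^{10}$, or if $d$ is bounded, the term $n^{-4/5}$ dominates.
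\end{proof}

\subsection{The threshold for consistency}

The logarithm in the lower bound cannot simply be deleted, since the next result shows that the risk tends to zero at $n=d^2$. By Theorem~\ref{thm:density}, the density itself cannot be estimated consistently with that many observations.

\begin{thm}\label{thm:consistency}
Let $d\to\infty$ and $n=n_d$. Then $R_{n,d}(\cL)\to0$ if and only if $\liminf\log n/\log d\ge2$.
\end{thm}

\begin{proof}
\emph{Necessity.} Fix $\eps\in(0,1)$ and let $n=\lfloor d^{2-\eps}\rfloor$. In the preceding construction take $\lambda=1$ and $m=\max(m_0,\lceil6/\eps\rceil)$. Then \eqref{close} tends to zero, while \eqref{far} stays bounded away from zero. By monotonicity in $n$, the risk stays bounded away from zero along any subsequence with $n_d\le d^{2-\eps}$.

\medskip\noindent\emph{Sufficiency.} Discarding observations, we may assume that $n\le d^2$ and $n=d^{2-o(1)}$. Choose $\hat f\in\cL$ minimizing $\int_{|\omega|\le\sqrt n}|\varphi_{\hat f}-\hat\varphi|^2$ to within $1$. Proposition~\ref{prp:deconv} applies by \eqref{moments}, and its bound is at most $C/d$ for $|\omega|\le\sqrt n$. The class $\cL$ is translation invariant. So, by Markov's inequality, with probability at least $3/4$ some translate $\tilde f$ of $f$ satisfies
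\begin{equation}\label{fit}
\int_{|\omega|\le\sqrt n}|\varphi_{\hat f}-\varphi_{\tilde f}|^2\le C .
\end{equation}
It remains to show that $H(\hat f,\tilde f)\to0$ for any deterministic sequence of pairs in $\cL$ satisfying \eqref{fit}.

Let $s$ be the larger of the two standard deviations. A common affine map turns the pair into log-concave densities $g$ and $\tilde g$, where $g$ has mean $0$ and variance $1$, and $\tilde g$ has some mean $b$ and variance at most $1$. Let $r=\min(\sqrt n/(4d),1/\log d)$, so that $r\to0$ and $r=d^{-o(1)}$. By \eqref{moments}, $r\le s\sqrt n$ and $s\le\sqrt{2/d}$. Hence
\begin{equation}\label{flat}
\int_{-1}^1|\varphi_g(ry)-\varphi_{\tilde g}(ry)|^2\dd y\le\frac{Cs}r=O(r^k)\qquad\text{for every fixed }k .
\end{equation}
Since $\varphi_g(ry)=1+O(r^2)$ and $\varphi_{\tilde g}(ry)=e^{ibry}+O(r^2)$, we get $1-\sin(br)/(br)=O(r^4)$, and so $b=O(r)$. By log-concavity, $g$ and $\tilde g$ then have uniformly exponential tails.

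Expand the difference in \eqref{flat} to order $k$ in $y$. The remainder is $O(r^{k+1})$, so the Taylor polynomial has norm $O(r^{k+1})$ in $L^2[-1,1]$, and its coefficients are $O(r^{k+1})$ too. The $k$th moments of $g$ and $\tilde g$ thus differ by $O(r)$. Along any subsequence where both laws converge weakly, the limits have unit variance, exponential tails and equal moments, and therefore coincide. For log-concave densities, weak convergence to a nondegenerate law implies convergence in $L^1$ \citep[Proposition~2]{cs}. Hence $H(g,\tilde g)\to0$.
\end{proof}

\section{The case of a smooth shape}\label{sec:smooth}

The hard shapes of Section~\ref{sec:lc} fluctuate on the scale $1/d$. We now consider smooth shapes on the scale $1/\sqrt d$ of the normal distribution. Here we can identify the logarithmic factor as well.

Fix $\beta\ge1$, and let $L$ exceed a constant that depends on $\beta$. Let $\cS$ be the set of $f$ such that, for some $a$, the density $g$ of $\sqrt d\,(T-a)$ satisfies
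\[
\int(1+\xi^2)^\beta|\varphi_g(\xi)|^2\dd\xi\le L,\qquad\int e^{|x|}g(x)\dd x\le L .
\]
Let $R_{n,d}(\cS)$ be the minimax risk for the loss $\delta_*^2(\hat g,g)$. With $A$ known, it would be of order $n^{-2\beta/(2\beta+1)}$.

\begin{thm}\label{thm:smooth}
Let $\kappa=(2\beta+1)/(2\beta-1)$ and fix $\kappa'\in(1,\kappa)$. For all sufficiently large $d$,
\[
R_{n,d}(\cS)\asymp
\begin{cases}
\Big(\dfrac d{n\log n}\Big)^{\beta}&\text{if }Cd\le n\le d^{\kappa'},\\[3mm]
n^{-2\beta/(2\beta+1)}&\text{if }n\ge d^{\kappa},
\end{cases}
\]
with constants that depend only on $\beta$, $L$ and $\kappa'$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We may take $a=0$. For $d\ge64$, the exponential moment gives $\Var(e^{2T})\le\E(e^{2T}-1)^2\le C/d$ and $\E e^{2T}\ge c$, so Proposition~\ref{prp:deconv} applies. For $\Xi\ge1$, let $\hat g$ be the inverse Fourier transform of $\hat\varphi(\sqrt d\,\xi)\,\mathbf 1\{|\xi|\le\Xi\}$. Since $\int\xi^2|\varphi_g|^2\le L$, Plancherel's identity and Markov's inequality show that, with probability at least $3/4$,
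\[
\delta_*^2(\hat g,g)\le C\Big(\Xi^{-2\beta}+\frac\Xi n\,e^{Cd\,\Xi^2/n}\Big).
\]
If $n\ge d^\kappa$, take $\Xi=n^{1/(2\beta+1)}$, for which $d\,\Xi^2/n\le1$. If $n\le d^{\kappa'}$, take $\Xi^2=c_3(n/d)\log n$. The ratio of the second term to the first is then
\[
(c_3\log n)^{\beta+1/2}\,n^{Cc_3}\,\big(n^{1/\kappa}/d\big)^{\beta+1/2},
\]
which is bounded when $c_3$ is small, because $n^{1/\kappa}/d\le d^{\kappa'/\kappa-1}$.

\medskip\noindent\emph{Lower bound.} The bound $cn^{-2\beta/(2\beta+1)}$ follows from Proposition~\ref{prp:classical} with $g=\phi$. The perturbations there have Sobolev norm of order $\beta$ at most $C\eps$, by interpolation between the orders $0$ and $\lceil\beta\rceil$.

Now let $d\le n\le d^\kappa$. With $B\ge2$ a large constant, put
\[
m=\lceil2\log n\rceil,\qquad\gamma=B\sqrt{n/d},\qquad\Xi=\gamma\sqrt m,\qquad\eps=\Xi^{1/2-\beta},
\]
and let $g_0=\phi$ and $g_1(x)=\phi(x)+\eps\,\eta_m(\gamma x)$. As $d\to\infty$ we have $\Xi\to\infty$ and $\eps\to0$, so $|g_1-\phi|\le\phi/2$ for large $d$, by \eqref{cramer}. By \eqref{fourier}, the perturbation has squared Sobolev norm at most $C\eps^2\Xi^{2\beta-1}=C$. Both shapes thus lie in $\cS$. By \eqref{fourier} and \eqref{sep} with $\Omega=\{|\xi|\ge\Xi\}$,
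\[
\delta_*(g_0,g_1)\ge c\,\eps\,\Xi^{-1/2}-Ce^{-\Xi^2/2}\ge c\,\Xi^{-\beta}.
\]
From $\int(\phi^{(k)})^2/\phi=k!$, \eqref{cramer} and $\beta\ge1$, we get
\[
\int(g_i^{(k)})^2/g_i\le Ck!\,\big(1+\eps^2\gamma^{-1}(2\Xi^2)^k\big)\le C\sqrt m\,k!\,(2\Xi^2)^{k-1}.
\]
For large $d$, the densities of $T$ therefore satisfy \eqref{regular} with $J=d^2$ and $\Lambda^2=2d\,\Xi^2=2B^2nm$. Theorem~\ref{thm:tv} applies with $K=4n$, since $m^2\le2d/B^2$. By \eqref{tv} with $w=1/(B\sqrt n)$, the total variation distance is at most $n(4C_1/B^2)^{m/2}$, which is at most $1/n$ for $B$ large. Hence $R_{n,d}(\cS)\ge c\,\Xi^{-2\beta}\ge c\,(d/(n\log n))^\beta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closest earlier work is that of \citet{xs}, who consider the model of Theorem~\ref{thm:density} among more general homothetic ones. Up to logarithms, their plug-in estimator has squared Hellinger risk at most $d^{3/2}/\sqrt n$ in the worst case, and at most $n^{-4/5}+d^3/n$ for smooth shapes. Theorem~\ref{thm:density} lowers both bounds to $n^{-4/5}+d^2/n$, which is optimal over the whole class. Theorems~\ref{thm:shape} and~\ref{thm:consistency} show that the dependence on $d$ remains when $A$ is only a nuisance parameter. Their estimator is fast, whereas we make no claim about computing our log-concave estimators. The estimator of Theorem~\ref{thm:smooth} is explicit.

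For kernel methods, \citet{lo} give upper bounds in growing dimension, and \citet{rd} study the tuning of generator estimates with known scatter, leaving the unknown case open. \citet{fz} obtain high-dimensional consistency in elliptical mixtures under a sparsity assumption on the precision matrix. Our lower bounds show that some structural assumption of this kind is needed for the classes considered here when $n\le d$.

Several ingredients are borrowed. High-frequency perturbations are the usual source of lower bounds in deconvolution \citep{ch,fan}, and \citet{kim} uses Hermite polynomials for that purpose. Deconvolution with a vanishing noise level is studied by \citet{delaigle}. In those problems the noise is part of the model. Here it is produced by the nuisance parameter, and Theorem~\ref{thm:tv} shows that no way of handling $A$ removes it.

Two gaps remain. We do not know the exact logarithmic factor in Theorem~\ref{thm:shape}, and Theorem~\ref{thm:smooth} does not give the exact order when $n=d^{\kappa-o(1)}$ and $n<d^\kappa$.

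\bigskip
\emph{When is it worth fitting a nonparametric shape?} For twice differentiable shapes on the Gaussian scale, the univariate rate is available from $n=d^{5/3}$ on. Under log-concavity alone, consistency takes $d^{2-o(1)}$ observations, and the univariate rate takes $d^{10-o(1)}$.

In the mixture setting that motivated \citet{acp}, sharing one shape among many clusters does not lower the consistency threshold. Suppose there are $k$ clusters with known labels, each with $n$ observations and its own unknown matrix. Drawing the matrices independently multiplies the bound \eqref{close} by at most $k$. If $k$ is polynomial in $d$ and $n\le d^{2-\eps}$, a larger constant $m$ absorbs this factor, and the common shape still cannot be estimated consistently. What counts is the number of observations per unknown scatter matrix, rather than the total sample size.

\end{document}
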